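# Count the passes, not the stepsize: Sharp excess risk of stochastic proximal minimax learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability analyses of the stochastic proximal point method (SPPM) charge a generalization error of order $\eta T/n$ for $T$ steps of size $\eta$ on $n$ samples. We show that in convex concave minimax learning this quantity can be both too small and too large. For Lipschitz objectives on bounded sets and every stepsize $1/n\le\eta\le1/\sqrt n$, the worst-case excess risk of the average iterate is
$$\Theta\Big(\min\Big\{1,\ \frac1{\eta T}+\frac{\sqrt T}{n}\Big\}\Big).$$
The overfitting term does not involve the stepsize. We also determine the rate for all smaller stepsizes and all smoothness constants $\ell\ge1$. As a consequence, $m$ passes over the data with the best constant stepsize have excess risk $\Theta(\sqrt{m/n})$ for $1\le m\le n^{1/3}$. In minimization, any number of passes gives $\Theta(1/\sqrt n)$. Our lower bounds hold for bilinear games. The upper bounds follow from a new stability inequality that requires no smoothness.

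## 1 Introduction

In minimax learning, a model is trained against an adversary on a finite sample. It is then judged by its risk against the best adversary for the underlying distribution. Training usually revisits each sample many times, so it is important to know what this reuse costs.

Farnia and Ozdaglar (2020) studied the question through algorithmic stability. They observed that proximal updates are non-expansive in convex concave games, which gives a stability bound of order $\eta T/n$. Their Corollary 1 balances this bound against an optimization error $1/(\eta T)$. It asserts an $O(1/\sqrt n)$ excess risk for SPPM whenever $\eta T\approx\sqrt n$, however many passes are made.

That argument moves a maximum inside a sample average. Later work treats this interchange as an additional assumption (Ozdaglar et al., 2022). Without it, the stability bound controls the *weak* duality gap, in which the adversary is fixed before the training set is drawn (Lei et al., 2021). The known conversions to the actual risk lose factors depending on the smoothness or the sample size.

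In this paper, we determine the actual excess risk of SPPM up to absolute constants. The main finding is the following:

> *Over a wide range of stepsizes, the worst-case overfitting of SPPM is determined by the sample size and the number of passes alone.*

The rate $\sqrt T/n$ crosses $\eta T/n$ at $\eta=1/\sqrt T$. Below this stepsize, SPPM overfits more than the classical analysis suggests. For example, the prescription $\eta T\approx\sqrt n$ can give an excess risk of order $n^{-1/4}$ on a bilinear game. Above this stepsize, the classical bound is loose, even for the weak gap and for ordinary minimization.

The upper bounds use the fact that a proximal step is *firmly* non-expansive. Whenever two runs respond differently to a shared sample, the distance between them shrinks. This limits how much one sample can influence the updates made by the others. The lower bound is a game whose empirical solution is a high-degree polynomial of the training set, and in which each pass allows the learner to raise the degree.

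Our contributions are:

- Proving a stability inequality for SPPM that controls both the iterates and the updates, and grows only as $\sqrt T$ on bounded sets,
- Deriving excess risk bounds without smoothness, including the optimal $O(1/\sqrt n)$ rate for any constant number of passes,
- Constructing bilinear games that match these bounds for all $\eta\le1/\sqrt n$, and determining the rate under the best constant stepsize,
- Determining the corresponding rate for the weak duality gap.

## 2 Related Work

**Stability in minimax learning:** Zhang et al. (2021), Lei et al. (2021), and Boob and Guzmán (2021) bound the weak gap through stability. Zeng et al. (2026) extend this approach to biased gradients. For an algorithm with argument stability $\delta$, Ozdaglar et al. (2022) bound the generalization error of the worst-case risk by $O(\sqrt{\ell\delta}+\delta)$ on $\ell$-smooth problems. Bassily et al. (2023) avoid smoothness through a variance argument that loses a factor $\sqrt n$. They also attain a strong gap of $\widetilde O(1/\sqrt n)$ with a different algorithm, which applies recursive regularization to disjoint parts of the data. Our results concern the unmodified SPPM iteration.

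**Stability in gradients:** Lei (2023) bounds the difference between empirical and population gradients by the stability of the gradients. The smoothness-dependent branch of our upper bound is essentially a consequence of that result. Our Lemma 2 is a version of the second-moment calculation used there and by Bousquet et al. (2020). The new points are that only the influence of a sample on *other* samples' updates matters, and that SPPM keeps this influence small without smoothness.

**Multiple passes in minimization:** Hardt et al. (2016) proved the $\eta T/n$ bound in the framework of Bousquet and Elisseeff (2002). Its dependence on $T$ cannot be improved for uniform stability (Bassily et al., 2020). We improve it for the on-average model stability of Lei and Ying (2020). The overfitting examples of Amir et al. (2021) and Vansover-Hager et al. (2025) exploit the expansiveness of explicit subgradient steps, which proximal steps do not have. The rate $\sqrt T/n$ also appears in adaptive data analysis with subsampled queries (Blanc, 2023). There each query returns few bits, whereas one SPPM step can reveal an entire sample.

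**Hard instances:** High-dimensional convex learning problems without uniform convergence go back to Shalev-Shwartz et al. (2010). Chain-structured objectives are standard in oracle lower bounds (Nesterov, 2004; Ouyang and Xu, 2021). Our construction places such a chain on the levels of the Boolean lattice, with the samples supplying its links.

## 3 Preliminaries

Let $\mathcal W,\Theta$ be compact convex subsets of Euclidean spaces, and write $u=(w,\theta)\in\mathcal U=\mathcal W\times\Theta$. The dataset $S=(z_1,\dots,z_n)$ consists of independent draws from a distribution $P$. The true minimax risk and its worst case are
$$R(w,\theta)=\mathbb E_{z\sim P}[f(w,\theta;z)],\qquad R(w)=\max_{\theta\in\Theta}R(w,\theta).$$
For a stepsize $\eta>0$, let $J_z(u)$ be the saddle point over $\mathcal U$ of
$$(\widetilde w,\widetilde\theta)\mapsto f(\widetilde w,\widetilde\theta;z)+\frac1{2\eta}\|\widetilde w-w\|^2-\frac1{2\eta}\|\widetilde\theta-\theta\|^2,$$
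and let $g_z(u)=(u-J_z(u))/\eta$. SPPM draws independent uniform indices $i_0,i_1,\ldots\in[n]$ and computes
$$u_0=0,\qquad u_{t+1}=J_{z_{i_t}}(u_t),\qquad \bar u=(\bar w,\bar\theta)=\frac1T\sum_{t=1}^Tu_t.$$
We call $m=T/n$ the number of passes.

**Assumption 1.** The set $\mathcal U$ contains $0$ and has diameter at most $1$. Every $f(\cdot,\cdot;z)$ is convex concave and jointly $1$-Lipschitz on $\mathcal U$.

**Assumption 2.** Every $f(\cdot,\cdot;z)$ has an $\ell$-Lipschitz gradient on $\mathcal U$, where $1\le\ell\le\infty$. The value $\ell=\infty$ imposes no condition.

For Lipschitz constant $L$ and diameter $D$, replace $\eta$ by $\eta L/D$ and $\ell$ by $\ell D/L$, and multiply all risks by $LD$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

For $u=(w,\theta)$ and $y=(w',\theta')$, define
$$\Phi_z(u,y)=f(w,\theta';z)-f(w',\theta;z).$$
Let $\Phi$ and $\Phi_S$ be the averages of $\Phi_z$ over $P$ and $S$. Put $\mathrm{Gap}(u)=\max_y\Phi(u,y)$ and $\mathrm{Gap}_S(u)=\max_y\Phi_S(u,y)$.

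**Definition 1.** The *excess risk*, *strong gap* and *weak gap* of SPPM are, respectively,
$$\mathbb E[R(\bar w)]-\min_wR(w),\qquad \mathbb E[\mathrm{Gap}(\bar u)],\qquad \max_{y\in\mathcal U}\mathbb E[\Phi(\bar u,y)].$$
We denote by $\mathcal E_\ell(\eta,T,n)$ the supremum of the excess risk over all problems, in all dimensions, satisfying Assumptions 1 and 2.

The strong gap dominates the other two quantities. All three coincide when $\Theta$ is a single point.

## 4 Stability-based Analysis of Stochastic Proximal Updates

Let $S^j$ be $S$ with $z_j$ replaced by an independent copy $z_j'$. Let $u_t^j$ be the run on $S^j$ with the same indices. We track two quantities:
$$\delta_t^2=\frac1n\sum_j\mathbb E\|u_t-u_t^j\|^2,\qquad
\beta_t^2=\frac1{n^2}\sum_{i\ne j}\mathbb E\|g_{z_i}(u_t)-g_{z_i}(u_t^j)\|^2.$$
The first is the usual on-average stability. The second measures how much one sample affects the update made by another.

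**Theorem 1.** *Under Assumption 1, for every $\eta>0$ and $T\ge1$,*
$$\delta_T^2+\frac{\eta^2}2\sum_{t<T}\beta_t^2\le\min\Big\{9\eta^2(m+\sqrt m)^2,\ \ 4m\Big(\eta+\frac1{\sqrt n}\Big)^2\Big\}.$$

*Proof.* See Appendix A.2. ∎

The first bound recovers the classical estimate for $\delta_T$. It also shows that the average of the $\beta_t$ is $O(\sqrt T/n+1/\sqrt n)$, since the stepsize cancels. The second bound uses the boundedness of $\mathcal U$ to replace linear growth in $T$ by square-root growth.

**Remark 1.** The bound $\delta_T\le2\sqrt m(\eta+1/\sqrt n)$ also holds for projected SGD with $\eta\le1/\ell$, if the losses are globally convex and $\ell$-smooth and have gradients of norm at most $1$ on $\mathcal U$. At $\eta=1/\sqrt n$, this bound vanishes for $T=o(n^2)$, whereas $\eta T/n$ requires $T=o(n^{3/2})$.

The next theorem connects the two stability measures to the population gaps.

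**Theorem 2.** *Let $\delta=\max_{t\le T}\delta_t$ and $\epsilon_{\rm opt}=1/(\eta T)+\eta$. Under Assumptions 1 and 2, we have $\mathbb E[\mathrm{Gap}_S(\bar u)]\lesssim\epsilon_{\rm opt}$, the weak gap is $O(\epsilon_{\rm opt}+\delta)$, and*
$$\mathbb E[\mathrm{Gap}(\bar u)]\lesssim\epsilon_{\rm opt}+\frac1{\sqrt n}+\delta+\min\Big\{\frac1T\sum_{t<T}\beta_t,\ \ell\delta,\ \sqrt\delta\Big\}.$$
*The term $\ell\delta$ is omitted when $\ell=\infty$.*

*Proof.* See Appendix A.3. ∎

## 5 Sharp Excess Risk for Convex Concave Minimax Problems

Our bounds are expressed through the quantity
$$G_\ell=\min\Big\{1,\ \frac{\sqrt T}n,\ \frac{\ell\eta T}n,\ \sqrt{\frac{\eta T}n}\Big\}.$$

**Theorem 3.** *Under Assumptions 1 and 2, for every $\eta>0$,*
$$\mathbb E[\mathrm{Gap}(\bar u)]\lesssim\frac1{\eta T}+\frac{\sqrt T}n+\eta(1+\sqrt m).\tag{1}$$
*If $\eta\le1/\sqrt n$, then $\mathbb E[\mathrm{Gap}(\bar u)]\lesssim\min\{1,1/(\eta T)\}+G_\ell$.*

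*Proof.* See Appendix A.4. ∎

In particular, a constant number of passes with $\eta=1/\sqrt n$ attains the optimal strong gap $O(1/\sqrt n)$. This needs no smoothness, regularization or sample splitting. The next theorem shows that the growth with the number of passes is unavoidable.

**Theorem 4.** *For every $n,T\ge1$, $\eta>0$ and $\ell\in[1,\infty]$, there is a problem satisfying Assumptions 1 and 2, with $f(\cdot,\cdot;z)$ affine in each player's variable, such that*
$$\mathbb E[R(\bar w)]-\min_wR(w)\gtrsim\min\Big\{1,\frac1{\eta T}\Big\}+G_\ell.$$

*Proof.* See Appendix A.5. ∎

In the main construction, the min player has $K\asymp nG_\ell^2$ blocks of variables. At the empirical solution, block $k$ is spread evenly over the $k$-element subsets of the training set. We show that SPPM develops a constant correlation with this solution in every block. Fresh samples penalize that correlation by order $\sqrt{K/n}$. Since $K\le m$, the dimension is $n^{O(m)}$.

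**Corollary 1.** *For every $\eta\le1/\sqrt n$,*
$$\mathcal E_\ell(\eta,T,n)\asymp\min\Big\{1,\frac1{\eta T}\Big\}+G_\ell.$$
*In particular, $\mathcal E_\infty(\eta,T,n)\asymp\min\{1,\,1/(\eta T)+\sqrt T/n\}$ for $1/n\le\eta\le1/\sqrt n$.*

**Corollary 2.** *For every $T=mn$ with $m\ge1$,*
$$\inf_{\eta>0}\mathcal E_\ell(\eta,T,n)\asymp\sqrt{\frac{\min\{m,\ \ell,\ n^{1/3}\}}n}.$$
*Both corollaries also hold for the strong gap.*

*Proof.* See Appendix A.6. ∎

Consider the prescription $\eta T=\sqrt{n/2}$ of Farnia and Ozdaglar (2020). For $m\ge1$, its worst-case excess risk is of order
$$\min\big\{\sqrt{m/n},\ \ell/\sqrt n,\ n^{-1/4}\big\}.$$
Their $O(1/\sqrt n)$ rate therefore holds exactly when $\min\{m,\ell\}$ is bounded. For $m\approx\sqrt n$ and $\ell\approx n^{1/4}$, the excess risk is of order $n^{-1/4}$, although the expected empirical duality gap is $O(n^{-1/2})$.

For $\eta>1/\sqrt n$, our upper and lower bounds need not match, and we leave the exact rate open. Theorem 4 covers these stepsizes, so they cannot improve the rate in Corollary 2.

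## 6 Sharp Rates for the Weak Duality Gap

The classical $\eta T/n$ term is a valid bound for the weak gap. The following theorem shows exactly how far it can be improved.

**Theorem 5.** *For $\eta\le1/\sqrt n$, the supremum of the weak gap over all problems satisfying Assumption 1 is of order*
$$\min\Big\{1,\ \frac1{\eta T}+\min\Big\{\frac{\eta T}n,\frac{\sqrt T}n\Big\}\Big\}.$$

*Proof.* See Appendix A.7. ∎

Thus the classical bound is tight up to $T\approx1/\eta^2$, and the square-root rate takes over afterwards. With $\eta T=\sqrt n$, the weak gap is $O(1/\sqrt n)$ for every $m\ge1$, and so is the excess risk in minimization. The deterioration in Corollary 2 comes from an adversary who responds to the trained model.

## Appendix A: Proofs

### A.1 Two Lemmas on Proximal Steps and Resampling

Under Assumption 1, $\Phi_z(u,y)$ is antisymmetric, convex in $u$, concave in $y$, and $\sqrt2$-Lipschitz in each argument. Also, $|\Phi_z(u,y)|\le\|u-y\|\le1$, so every gap is at most $1$. The first lemma collects standard facts (Rockafellar, 1976).

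**Lemma 1.** *Let $u,u',y\in\mathcal U$ and $u_+=J_z(u)$. Then $\|g_z(u)\|\le1$, and*
$$\Phi_z(u_+,y)\le\langle g_z(u),u_+-y\rangle=\frac{\|u-y\|^2-\|u_+-y\|^2-\|u-u_+\|^2}{2\eta},\tag{2}$$
$$\|J_z(u)-J_z(u')\|^2\le\|u-u'\|^2-\eta^2\|g_z(u)-g_z(u')\|^2.\tag{3}$$

*Proof.* Adding the two players' optimality conditions gives (2). Taking $y=u$ gives $\eta\|g_z(u)\|^2\le\Phi_z(u,u_+)\le\eta\|g_z(u)\|$.

Next, add (2) at $(u,J_z(u'))$ and at $(u',J_z(u))$. By antisymmetry,
$$\langle g_z(u)-g_z(u'),J_z(u)-J_z(u')\rangle\ge0.$$
Expanding $\|u-u'\|^2$ with $u=J_z(u)+\eta g_z(u)$ proves (3). ∎

For a vector-valued function $X$ of $S$ and the indices, let $X^j$ be its value on $S^j$. Let $\mathbb E_j$ integrate out $z_j$, and put $\Delta_j=\mathrm{Id}-\mathbb E_j$. The $\Delta_j$ are commuting orthogonal projections in $L^2$. For any two such functions $X,V$,
$$\mathbb E\langle X-X^j,V-V^j\rangle=2\,\mathbb E\langle\Delta_jX,V\rangle.\tag{4}$$

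**Lemma 2.** *If $\|X_i\|\le1$ for all $i$, then*
$$\mathbb E\Big\|\frac1n\sum_i\Delta_iX_i\Big\|^2\le\frac1n+\frac1{2n^2}\sum_{i\ne j}\mathbb E\|X_i-X_i^j\|^2.$$

*Proof.* Expand the square. Each diagonal term $\mathbb E\|\Delta_iX_i\|^2$ is at most $1$. For $i\ne j$, self-adjointness and commutativity give
$$\mathbb E\langle\Delta_iX_i,\Delta_jX_j\rangle=\mathbb E\langle\Delta_jX_i,\Delta_iX_j\rangle\le\tfrac12\mathbb E\|\Delta_jX_i\|^2+\tfrac12\mathbb E\|\Delta_iX_j\|^2.$$
Finally, (4) gives $\mathbb E\|\Delta_jX_i\|^2=\frac12\mathbb E\|X_i-X_i^j\|^2$. ∎

### A.2 Proof of Theorem 1 and Remark 1

Fix $t$, and put $X_i=g_{z_i}(u_t)$ and $Y=\frac1n\sum_i\Delta_iX_i$. We compare the runs on $S$ and $S^j$.

If $i_t\ne j$, both runs apply the same map, and (3) holds. If $i_t=j$, their next difference is $u_t-u_t^j-\eta(X_j-X_j^j)$. By (4), its expected squared norm is at most
$$\mathbb E\|u_t-u_t^j\|^2-4\eta\,\mathbb E\langle\Delta_jX_j,u_t\rangle+2\eta^2.$$
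The index $i_t$ is independent of the data and the earlier indices. Averaging over $i_t$ and $j$ therefore gives
$$\delta_{t+1}^2+\eta^2\beta_t^2\le\delta_t^2+\frac{4\eta}n\,|\mathbb E\langle Y,u_t\rangle|+\frac{2\eta^2}n.\tag{5}$$
We bound the inner product in two ways.

First, by self-adjointness and the Cauchy–Schwarz inequality,
$$|\mathbb E\langle Y,u_t\rangle|=\Big|\frac1n\sum_j\mathbb E\langle X_j,\Delta_ju_t\rangle\Big|\le\frac{\delta_t}{\sqrt2}.$$
Let $M^2=\max_{t\le T}\big(\delta_t^2+\eta^2\sum_{s<t}\beta_s^2\big)$. Since $\delta_0=0$, summing (5) gives $M^2\le2\sqrt2\,\eta mM+2\eta^2m$. Hence $M\le3\eta(m+\sqrt m)$, which proves the first bound.

Second, $\|u_t\|\le1$ and Lemma 2 give
$$|\mathbb E\langle Y,u_t\rangle|\le\frac1{\sqrt n}+\frac{\beta_t}{\sqrt2}.$$
Substitute this in (5) and use $2\sqrt2\,\eta\beta_t/n\le\eta^2\beta_t^2/2+4/n^2$. We obtain
$$\delta_{t+1}^2+\frac{\eta^2}2\beta_t^2\le\delta_t^2+\frac4{n^2}+\frac{4\eta}{n^{3/2}}+\frac{2\eta^2}n\le\delta_t^2+\frac4n\Big(\eta+\frac1{\sqrt n}\Big)^2.$$
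Summing over $t<T$ proves the second bound.

For Remark 1, let $J_z$ be the projected gradient step and define $g_z$ as before. Then $\|g_z\|\le1$. This step is a composition of two firmly non-expansive maps, so (3) holds with $\eta^2/2$ in place of $\eta^2$. The preceding calculation used only half of the term $\eta^2\beta_t^2$, so it gives the same bound on $\delta_T$. ∎

### A.3 Proof of Theorem 2

Let $b_z$ be any vector field with $\|b_z\|\le1$ that satisfies, for all $u,y\in\mathcal U$,
$$\Phi_z(J_z(u),y)\le\langle b_z(u),J_z(u)-y\rangle\le\langle g_z(u),J_z(u)-y\rangle.\tag{6}$$
One choice is $b_z=g_z$.

When $\ell<\infty$, another choice is $(\nabla_wf,-\nabla_\theta f)$ evaluated at $J_z(u)$, with gradients taken within the affine hull of $\mathcal U$. Here (6) follows from convexity, concavity and first-order optimality. This second field is $\ell$-Lipschitz by (3).

Since $\|v-J_z(v)\|\le\eta$, the first inequality in (6) implies
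$$\Phi_z(u,y)\le\langle b_z(v),u-y\rangle+3(\|u-v\|+\eta)\qquad\text{for all }u,v,y\in\mathcal U.\tag{7}$$

**Step 1: the empirical gap.** Let $b_S=\frac1n\sum_ib_{z_i}$. By (6) and (2), for every $y$,
$$\frac1T\sum_{t<T}\langle b_{z_{i_t}}(u_t),u_t-y\rangle\le\frac1{2\eta T}+\eta.$$
Given $S$, the vectors $\xi_t=b_S(u_t)-b_{z_{i_t}}(u_t)$ are martingale differences with second moment at most $1$. Thus $\mathbb E\langle\xi_t,u_t\rangle=0$ and $\mathbb E\|\sum_{t<T}\xi_t\|\le\sqrt T$. It follows that
$$\mathbb E\max_y\frac1T\sum_{t<T}\langle b_S(u_t),u_t-y\rangle\le\frac1{2\eta T}+\eta+\frac1{\sqrt T}\le2\epsilon_{\rm opt}.\tag{8}$$
The average of $u_0,\dots,u_{T-1}$ lies within distance $\eta$ of $\bar u$. Convexity, (7) with $v=u=u_t$, and (8) now give $\mathbb E[\mathrm{Gap}_S(\bar u)]\lesssim\epsilon_{\rm opt}$.

**Step 2: the first two branches.** Put $X_i=b_{z_i}(u_t)$ and $Y_t=\frac1n\sum_i\Delta_iX_i$. Apply (7) with $z=z_i'$, $u=u_t$ and $v=u_t^i$. Then integrate over $z_i'$ and average over $i$.

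The left side becomes $\Phi(u_t,y)$. On the right side, $\mathbb E_{z_i'}[b_{z_i'}(u_t^i)]=\mathbb E_iX_i$, and the average of these vectors is $b_S(u_t)-Y_t$. Hence, simultaneously for all $y$,
$$\Phi(u_t,y)\le\langle b_S(u_t),u_t-y\rangle+\|Y_t\|+\frac3n\sum_i\mathbb E_{z_i'}\|u_t-u_t^i\|+3\eta.$$
Average over $t<T$, maximize over $y$, and use convexity and (8). This gives
$$\mathbb E[\mathrm{Gap}(\bar u)]\lesssim\epsilon_{\rm opt}+\delta+\frac1T\sum_{t<T}\mathbb E\|Y_t\|.$$
By Lemma 2, $\mathbb E\|Y_t\|$ is at most $n^{-1/2}+\beta_t$ for the first choice of $b_z$. It is at most $n^{-1/2}+\ell\delta_t$ for the second.

**Step 3: the weak gap.** By convexity, $\frac1n\sum_j\mathbb E\|\bar u-\bar u^j\|^2\le\delta^2$. Let $y\in\mathcal U$ be any function of the data and the indices. Exchanging $z_j$ and $z_j'$ gives
$$\begin{aligned}
\mathbb E[\Phi(\bar u,y)-\Phi_S(\bar u,y)]&=\frac1n\sum_j\mathbb E[\Phi_{z_j}(\bar u^j,y^j)-\Phi_{z_j}(\bar u,y)]\\
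&\le\sqrt2\,\delta+\frac{\sqrt2}n\sum_j\mathbb E\|y-y^j\|.
\end{aligned}\tag{9}$$
Taking $y$ constant and using Step 1 proves the weak gap bound.

**Step 4: the third branch.** We use the Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). With the indices fixed, every square-integrable function of $S$ has an orthogonal decomposition $h=\sum_{V\subseteq[n]}h_V$, where $h_V=\prod_{j\in V}\Delta_j\prod_{j\notin V}\mathbb E_j\,h$. Let $\widetilde S$ be obtained by resampling each entry of $S$ independently with probability $\rho$. Then
$$\sum_j\mathbb E\|h-h^j\|^2=2\sum_V|V|\,\mathbb E\|h_V\|^2,\qquad
\mathbb E[h(\widetilde S)\mid S]=\sum_V(1-\rho)^{|V|}h_V.$$
Consequently,
$$\mathbb E\|\bar u(S)-\bar u(\widetilde S)\|^2=2\sum_V\big(1-(1-\rho)^{|V|}\big)\mathbb E\|\bar u_V\|^2\le\rho n\delta^2.$$

Let $h(S)$ be a measurable maximizer of $\Phi(\bar u(S),\cdot)$, and set $y=\mathbb E[h(\widetilde S)\mid S]$, with the indices held fixed. Concavity in $y$ and Lipschitz continuity in $u$ give
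$$\mathbb E[\mathrm{Gap}(\bar u)]\le\mathbb E[\Phi(\bar u,y)]+\sqrt{2\rho n}\,\delta.$$
Since $\|h\|\le1$ and $2k(1-\rho)^{2k}\le1/\rho$ for all $k\ge0$, we also have $\frac1n\sum_j\mathbb E\|y-y^j\|^2\le1/(\rho n)$. Combining these facts with (9) yields
$$\mathbb E[\mathrm{Gap}(\bar u)]\lesssim\epsilon_{\rm opt}+\delta+\sqrt{\rho n}\,\delta+\frac1{\sqrt{\rho n}}.$$
The choice $\rho n=\min\{n,1/\delta\}$ finishes the proof. ∎

### A.4 Proof of Theorem 3

Theorem 1 and the Cauchy–Schwarz inequality give
$$\frac1T\sum_{t<T}\beta_t\le3\sqrt2\Big(\frac{\sqrt T}n+\frac1{\sqrt n}\Big),\qquad
\delta\le\min\Big\{3\eta(m+\sqrt m),\ 2\eta\sqrt m+\frac{2\sqrt T}n\Big\}.\tag{10}$$
Also, $n^{-1/2}\le T^{-1/2}+\sqrt T/n$ and $T^{-1/2}\le\epsilon_{\rm opt}$. Substituting in Theorem 2 proves (1).

Now let $\eta\le n^{-1/2}$. If $T<n$, then $1/(\eta T)\ge n^{-1/2}$ dominates every other term of (1), up to a constant.

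If $T\ge n$, then $\eta(1+\sqrt m)\le2\sqrt T/n$, so (1) is $O(1/(\eta T)+\sqrt T/n)$. Moreover, $\delta\le6\eta m$ and $\eta\le n^{-1/2}\le1/(\eta T)+\eta m$. The other two branches of Theorem 2 therefore give $O(1/(\eta T)+\ell\eta m)$ and, when $\eta m\le1$, $O(1/(\eta T)+\sqrt{\eta m})$. The bound $\mathrm{Gap}\le1$ covers the remaining cases. ∎

### A.5 Proof of Theorem 4

It suffices to obtain each of the two terms on some problem.

For the first term, let $\Theta=\{0\}$, $\mathcal W=[0,1]$ and $f=-sw$, where $s=\min\{1,1/(2\eta T)\}$. Then $\bar w\le1/2$, and the excess risk is at least $s/2$.

For the second term, write $G=G_\ell$ and set $K=\lfloor nG^2/2500\rfloor$. If $K<2$, then $G\lesssim n^{-1/2}$, and the standard two-point bound suffices. Indeed, take $f=zw$ on $[-\frac12,\frac12]$, with $z\in\{\pm1\}$ of mean $\pm1/(4\sqrt n)$. By Pinsker's inequality, the two laws of $S$ are within total variation $1/2$. Every learner therefore has excess risk $\Omega(n^{-1/2})$ under one of them.

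From now on assume $K\ge2$, so that $\sqrt{K/n}\asymp G$.

**Step 1: the game.** Set
$$N=10^8n^2,\qquad\lambda=\frac{nG}{\eta T},\qquad r=\frac14\min\Big\{1,\frac1\lambda\Big\}.$$
The definition of $G$ gives
$$\lambda\le\ell,\qquad\lambda G\le1,\qquad\eta\lambda\le\frac1{nG}=\frac1{\lambda\eta T}.\tag{11}$$

Let $P$ be uniform on $[N]$. Let $H_k$ be the Euclidean space with orthonormal basis $\{e_V:V\subseteq[N],\ |V|=k\}$. Define
$$A_ze_V=\begin{cases}e_{V\cup\{z\}},&z\notin V,\\0,&z\in V,\end{cases}\qquad Q_z=A_z^\top A_z.$$
Thus $\|A_z\|\le1$, and $Q_z$ projects onto the sets that omit $z$. Define the scalars
$$c_k=\frac r{2K^{1/4}(k+1)^{1/4}},\qquad\alpha_k=\frac{\sqrt{k(n-k+1)}}n,$$
$$a_k=\frac{c_{k-1}}{c_k}\,\alpha_k,\qquad\gamma_k=\frac{c_{k+1}}{c_k}\sqrt{\frac{k+1}{n-k}}.$$
Since $K\le nG^2/2500$, for $1\le k\le K$ we have
$$\alpha_k^2\ge\frac k{2n},\qquad\frac12\sqrt{\frac kn}\le a_k,\gamma_k\le2\sqrt{\frac kn}\le G,\qquad c_k\ge\frac r{3\sqrt K}.\tag{12}$$
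Also, $\sum_{k=0}^Kc_k^2\le r^2$.

The min player chooses $w=(w_1,\dots,w_K)$. The max player chooses $\theta=(p,q)$, where $p=(p_1,\dots,p_K)$ and $q=(q_1,\dots,q_{K-1})$. A block with index $k$ lies in $H_k$. The feasible sets are
$$\mathcal W=\{\|w\|\le r\},\qquad\Theta=\big\{\|p\|\le\tfrac14,\ \|q\|\le\tfrac14,\ \|A_z^\top p\|\le G\text{ for all }z\big\},$$
where $A_z^\top$ acts blockwise. With the constant $w_0=c_0e_\emptyset$, define
$$(B_zw)_k=a_kw_k-A_zw_{k-1}\quad(1\le k\le K),$$
$$(C_zw)_k=\gamma_kQ_zw_k-A_z^\top w_{k+1}\quad(1\le k<K),$$
and
$$f(w,\theta;z)=\frac14\big[\lambda\langle p,B_zw\rangle+\langle q,C_zw\rangle\big].\tag{13}$$

We check the assumptions. The set $\mathcal U$ contains $0$ and has diameter at most $\sqrt3/2$. By (11) and (12), the gradients of the bracket in (13) satisfy
$$\|\nabla_p\|\le3\lambda r\le\tfrac34,\qquad\|\nabla_q\|\le2r\le\tfrac12,\qquad\|\nabla_w\|\le\tfrac54\lambda G+\tfrac12\le\tfrac74.$$
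Hence $f$ is $1$-Lipschitz. The linear parts of $B_z$ and $C_z$ have norm at most $2$, so the smoothness constant is at most $(\lambda+1)/2\le\ell$.

**Step 2: the empirical solution.** With probability at least $1/2$, the samples are distinct. Fix such an $S$. Expectations of iterates below are over the indices only. Define the unit vectors
$$\psi_k=\binom nk^{-1/2}\sum_{V\subseteq S,\ |V|=k}e_V.$$
Let $A_S$ and $B_S$ denote averages over $S$. Each $k$-subset of $S$ contains $k$ subsets of size $k-1$. Each $(k-1)$-subset lies in $n-k+1$ subsets of size $k$. Therefore
$$A_S\psi_{k-1}=\alpha_k\psi_k,\qquad A_S^\top\psi_k=\alpha_k\psi_{k-1}.\tag{14}$$
For $z\in S$, comparing coefficients gives
$$A_z^\top\psi_{k+1}=\sqrt{\frac{k+1}{n-k}}\,Q_z\psi_k,\qquad\|A_z^\top\psi_k\|^2=\frac kn.\tag{15}$$
For $z\notin S$, we have $A_z^\top\psi_k=0$. Thus $p=(s_k\psi_k)_k$ is feasible for every $s\in\mathbb R^K$ with $\|s\|\le1/4$.

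Let $w^\circ=(c_k\psi_k)_{k=1}^K\in\mathcal W$. By (14) and (15),
$$B_Sw^\circ=0,\qquad C_zw^\circ=0\quad\text{for every }z\in S.\tag{16}$$

**Step 3: SPPM correlates with every block.** We claim that
$$\mathbb E\langle\psi_k,\bar w_k\rangle\ge c_k/2\qquad(1\le k\le K).\tag{17}$$
Fix $s\in\mathbb R^K$ with $\|s\|\le r$. Put $p^\circ=(s_k\psi_k)_k$ and $y=(w^\circ,p^\circ,0)$, so that $\|y\|^2\le2r^2$. For $z\in S$, (16) gives
$$\Phi_z(u,y)=\varphi_z(u):=\frac\lambda4\big[\langle p^\circ,B_zw\rangle-\langle p,B_zw^\circ\rangle\big].$$
The function $\varphi_z$ is affine, with Lipschitz constant at most $\frac\lambda4\sqrt{4r^2+9r^2}\le\lambda r$. Apply (2), together with $\lambda rd-d^2/(2\eta)\le\eta\lambda^2r^2/2$ for $d=\|u_t-u_{t+1}\|$. We obtain
$$\varphi_{z_{i_t}}(u_t)\le\frac{\|u_t-y\|^2-\|u_{t+1}-y\|^2}{2\eta}+\frac{\eta\lambda^2r^2}2.$$

Run one additional step for the analysis, average over $t=0,\dots,T$, and take expectations. Since $u_0=0$, the min player's average over these times is $\widehat w=\frac T{T+1}\bar w$. Since $B_Sw^\circ=0$,
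$$\frac\lambda4\,\mathbb E\langle p^\circ,B_S\widehat w\rangle\le\frac{r^2}{\eta T}+\frac{\eta\lambda^2r^2}2.$$
Put $x_0=1$ and $x_k=\mathbb E\langle\psi_k,\widehat w_k\rangle/c_k$. By (14), the left side equals
$$\frac\lambda4\sum_{k=1}^Ks_k\alpha_kc_{k-1}(x_k-x_{k-1}).$$
Maximizing over $\|s\|\le r$ and using (11) gives
$$\Big(\sum_{k=1}^K\alpha_k^2c_{k-1}^2(x_k-x_{k-1})^2\Big)^{1/2}\le4r\Big(\frac1{\lambda\eta T}+\frac{\eta\lambda}2\Big)\le\frac{6r}{nG}.$$
On the other hand, (12) gives
$$\sum_{k=1}^K\frac1{\alpha_k^2c_{k-1}^2}\le\frac{8n\sqrt K}{r^2}\sum_{k=1}^K\frac1{\sqrt k}\le\frac{16nK}{r^2}.$$
By the Cauchy–Schwarz inequality, $|x_k-1|\le24\sqrt{K/(nG^2)}<1/2$ for every $k$. This proves (17).

**Step 4: the true risk.** Let $\bar A,\bar B,\bar C,\bar Q$ denote averages over $P$. For $v\in H_k$,
$$\|\bar A^\top v\|^2\le\mathbb E_z\|A_z^\top v\|^2=\frac kN\|v\|^2,\qquad\bar Qv=\Big(1-\frac kN\Big)v.$$
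Consider the feasible adversary $(p^\dagger,q^\dagger)$ whose blocks with index $k$ equal $\psi_k/(4\sqrt K)$.

In each of $\langle p^\dagger,\bar B\bar w\rangle$ and $\langle q^\dagger,\bar C\bar w\rangle$, the terms involving $\bar A$ contribute at most $r\sqrt{K/N}$ in absolute value. For the other terms, use (12), (17), $1-k/N\ge1/2$, and $\sum_{k<K}\sqrt k\ge K^{3/2}/5$. This yields
$$\min\big\{\mathbb E\langle p^\dagger,\bar B\bar w\rangle,\ \mathbb E\langle q^\dagger,\bar C\bar w\rangle\big\}\ge\frac r{480}\sqrt{\frac Kn}-r\sqrt{\frac KN}\ge10^{-3}r\sqrt{\frac Kn}.\tag{18}$$
At $w=0$, only the constant block $w_0$ contributes, so
$$\min_wR(w)\le R(0)\le\frac{\lambda c_0}{16\sqrt N}\le\frac\lambda4\cdot10^{-4}r\sqrt{\frac Kn}.\tag{19}$$
Since $(\lambda+1)r\ge1/4$, every dataset with distinct samples satisfies
$$\mathbb E[R(\bar w)]-\min_wR(w)\gtrsim(\lambda+1)r\sqrt{K/n}\gtrsim G.$$
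The excess risk is nonnegative on all other datasets. Averaging over $S$ completes the proof. ∎

### A.6 Proof of Corollaries 1 and 2

The excess risk is at most the strong gap, so Theorems 3 and 4 give Corollary 1 for both quantities. Its last statement uses $\sqrt{\eta T/n}\ge\sqrt T/n$ for $\eta\ge1/n$.

For Corollary 2, note that $\sqrt T/n=\sqrt{m/n}$. For every $\tau>0$,
$$\frac1\tau+\frac{\ell\tau}n\ge\sqrt{\frac\ell n},\qquad\frac1\tau+\sqrt{\frac\tau n}\ge n^{-1/3}.$$
Theorem 4 with $\tau=\eta T$ therefore gives the lower bound for every stepsize.

For the upper bound, choose $\eta T=\sqrt{n/\min\{m,\ell,n^{1/3}\}}$. Since $T\ge n$, this stepsize is at most $n^{-1/2}$. Both $1/(\eta T)$ and $G_\ell$ are then at most the claimed rate, and Theorem 3 applies. ∎

### A.7 Proof of Theorem 5

By Theorem 2, the weak gap is $O(1/(\eta T)+\eta+\delta)$. If $T<n$, then (10) gives $\eta+\delta\le7\eta\le7/(\eta T)$. If $T\ge n$, it gives $\eta+\delta\lesssim\min\{\eta T/n,\sqrt T/n\}$. Together with the trivial bound $1$, this proves the upper bound.

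The one-dimensional examples in Appendix A.5 are minimization problems, so they also apply to the weak gap. It remains to obtain $G_1=\min\{1,\sqrt T/n,\eta T/n\}$ when $K\ge2$.

Use the construction with $G=G_1$, so that $\lambda\le1$ and $r=1/4$. Remove the variable $q$ and replace (13) by
$$f(w,p;z)=\frac14\big[\lambda\langle p,B_zw\rangle+\|C_zw\|\big].$$
This objective is convex concave, and its Lipschitz constant is at most $\frac14(\frac34+\frac54+2)=1$.

For distinct samples, $z\in S$ and $y=(w^\circ,p^\circ)$, (16) gives $\Phi_z(u,y)\ge\varphi_z(u)$. Step 3 uses only this inequality, so (17) and (18) remain valid. By Jensen's inequality,
$$R(\bar w,0)\ge\tfrac14\|\bar C\bar w\|\ge\langle q^\dagger,\bar C\bar w\rangle.$$
For all other datasets, $R(\bar w,0)\ge0$. Testing the weak gap at $y=0$ and applying (18) and (19), we conclude that
$$\mathbb E[R(\bar w,0)-R(0,\bar p)]\ge\Big(\frac{10^{-3}}2-\frac{10^{-4}}4\Big)r\sqrt{\frac Kn}\gtrsim G_1.$$
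∎
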